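# Hard Learning Problems and Long Pseudorandom Strings Have No Parallel Black-Box Construction from One-Way Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton showed that a learning problem which is hard on average yields one-way functions, bit generators and private-key encryption at almost no cost in parallel time. We prove that the converse fails for black-box constructions, and we determine the cost up to constant factors.

Suppose a class of functions is evaluated in $o(n)$ rounds of parallel calls to a permutation of $n$-bit strings. We give an oracle that leaves the permutation one-way and makes the class learnable, for every target and every distribution, even with arbitrary labels. For every $c>0$, on the other hand, $cn$ rounds suffice to build a hard class.

We also prove that a generator with $r$ rounds and an $\ell$-bit seed can output at most $(\ell+5)\,n^{O(r/n)}$ bits. This too is tight. Doubling the seed therefore takes $\Theta(n/\log n)$ rounds, and the iteration in the Blum–Micali generator cannot be avoided. Earlier bounds on adaptivity for this problem covered only restricted constructions with a single round.

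The bound on generators persists when the construction is given a public-key cryptosystem. It follows that, in parallel, hardness in Valiant's model does not yield hardness in the average-case model of Blum et al.

## 1 Introduction and Motivation

If polynomial factors are ignored, one-way functions and learning problems that are hard on average are equivalent. Impagliazzo and Levin [17] and Blum, Furst, Kearns and Lipton [5] obtain one-way functions from hard learning problems. The converse passes through pseudorandom generators and functions [15, 12].

Blum et al. were interested in a finer measure, circuit depth. They pointed out that the known equivalences need not respect it, and in particular that the usual way to lengthen a generator's output is sequential. They proposed hard learning problems as a source of highly parallel cryptography.

Later work has sorted the basic primitives into two groups. One-way functions give generators of small expansion in parallel [14]. Hard learning problems give generators of any polynomial expansion, and even pseudorandom functions, in parallel [22, 10]. No parallel route from the first group to the second is known. Accordingly, the hardness results for learning shallow circuits, beginning with Kearns and Valiant [18], rest on trapdoors or on specific problems.

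We show that no black-box route exists. We count rounds of calls to a one-way permutation of $\{0,1\}^n$, allowing polynomially many calls in each round and charging nothing for other work. The lower bounds apply a fortiori to constructions from one-way functions.

- **Learning.** Evaluating a class that is hard to learn requires $\Omega(n)$ rounds, even if only worst-case, distribution-free, agnostic learning is to be hard (Theorem 7). The same bound holds for weak pseudorandom functions and private-key decryption.

- **Expansion.** An $r$-round generator takes $\ell$ bits to at most $(\ell+5)\,n^{O(r/n)}$ bits (Theorem 9). Linear expansion requires $\Omega(n/\log n)$ rounds, and an expansion ratio of $n^{\Omega(1)}$ requires $\Omega(n)$.

- **Tightness.** Both bounds are attained (Theorem 10). If the construction may call permutations of all lengths, $n^{\Omega(1)}$ rounds are still needed for a hard class or for linear expansion. This excludes $\mathcal{NC}$.

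- **Public-key encryption.** The bound on expansion holds even given a public-key cryptosystem (Theorem 11). A cryptosystem gives, in one round, a class that is hard in Valiant's model [28]. Hardness in the model of [5] still takes $\Omega(n)$ rounds (Corollary 12).

Gennaro and Trevisan [11] bounded the *number* of calls made by a generator, which says nothing about rounds. Viola [29] and Lu [19] excluded linear expansion for one round of calls to a one-way function followed by a constant-depth circuit. Miles and Viola [21] excluded it for one round of calls to a generator of expansion one, when the output consists of bits of the answers. Bronson, Juma and Papakonstantinou [9] treated other restricted one-round constructions. To our knowledge the general case was open even for one round. A permutation gives a generator of expansion one in a single round, so our bounds cover that starting point too.

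For pseudorandom functions built from generators, Beimel, Malkin and Mazor [2] prove bounds for tree constructions. Alon, Dinur and Venkitasubramaniam [1] prove bounds for non-adaptive constructions with query-bounded reductions, and for functions with long outputs. They start from a stronger primitive than we do. Our bound, in turn, allows adaptive constructions of any form with a single output bit.

All our lower bounds come from one oracle. It searches for a key that explains the given data, but it may cheat by overriding some values of the permutation. We make cheating expensive enough that the explanation is short, and cheap enough that a faked preimage outweighs a real one.

### 1.1 The Necessity of a Black-Box Restriction

If parity with noise is hard, then hard learning problems can be built with no calls to the permutation at all. So a lower bound must say in what sense a construction is *based on* the permutation. It is not enough to require that the permutation be used as a subroutine. Under that requirement alone, Miles and Viola [21] show that a one-round generator of polynomial expansion exists in the non-uniform setting.

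We therefore require, as is customary [25], that the proof of security also treat the adversary as a black box. The reduction may be adaptive and have any polynomial running time. In Section 3 it may also be non-uniform, as we show in the appendix. Our results do not address constructions that use the code of the permutation.

## 2 Preliminaries

Throughout, $f=\{f_n\}$ is a family of permutations of $\{0,1\}^n$, and $\log$ is to base 2. We write $\mathrm{TV}$ for statistical distance. The family $f$ is *one-way* if every probabilistic polynomial time algorithm inverts $f_n$ on a random point with negligible probability.

### 2.1 Learning Models

A *class* is a polynomial time oracle algorithm $E^f(1^n,\sigma,z)$ with one output bit. Here $\sigma\in\{0,1\}^{\ell(n)}$ represents a function and $z\in\{0,1\}^{d(n)}$ is an example, for polynomially bounded $\ell$ and $d$. We omit $1^n$ from now on.

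Our lower bounds use a very demanding notion of learning.

**Definition 1** *The class is* learnable on an infinite set $I$ *if a polynomial time algorithm does the following for all large $n\in I$, all $\epsilon>0$, and every distribution on pairs $(z,b)$. Given $m\ge \mathrm{poly}(n,1/\epsilon)$ independent pairs, it outputs, with probability at least $1-\epsilon$, a circuit $h$ with $f$-gates such that*
$$\Pr[h(z)\ne b]\le\min_\sigma\Pr[E^f(\sigma,z)\neq b]+\epsilon .$$

Our constructions defeat the very lenient notion of [5].

**Definition 2** *Let $P$ and $D$ be polynomial time samplers of representations and of examples. The class is* weakly predictable on average *if there are polynomials $m,p$ and a polynomial time algorithm with the following property for infinitely many $n$. Draw $\sigma$ from $P$ and, independently, $m(n)+1$ examples from $D$. Given the examples and all labels $E^f(\sigma,z_i)$ but the last, the algorithm finds the last label with probability at least $1/2+1/p(n)$.*

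A class that is learnable on an infinite set is weakly predictable on average for all $P$ and $D$.

### 2.2 Measuring the Parallel Complexity of Constructions

An *oracle* $g$ assigns to each point $x$ of a countable domain an answer $g(x)$ in a fixed finite set $A_x$. For permutation families, $A_x=\{0,1\}^{|x|}$. We write $g[x\mapsto y]$ for $g$ with its value at $x$ changed to $y$.

**Definition 3** *For $1\le r\le Q$, an* $(r,Q)$-tree *is a finite rooted tree with all leaves at depth $r$. Each internal node $v$ has a possibly empty set $q(v)$ of queried points, and one child $va$ for each $a\in\prod_{x\in q(v)}A_x$. Along any path from the root, the sets $q(v)$ are disjoint and contain at most $Q$ points in all.*

An algorithm that makes at most $Q$ calls in at most $r$ parallel rounds is such a tree. It remembers earlier answers instead of repeating a query. If unexpected answers would take it past its bounds, it stops with a default output.

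A construction with parameter $n$ calls only $f_n$, unless we call it *mixed-length*, in which case it may call any $f_j$.

**Definition 4** *A construction is* black-box secure *if the following holds for every $f$ and every auxiliary oracle $O$. If $f$ is one-way against algorithms with access to $f$ and $O$, then the construction is secure against such algorithms. The construction itself has no access to $O$.*

Every fully black-box construction [25] has this property. The use of two oracles follows Hsiao and Reyzin [16].

## 3 General Results

We first define the search oracle and show that it is useful. Next we show that it does not help to invert. The lower bounds then follow quickly.

### 3.1 A Search Oracle That May Cheat

A *test* $V$ is a family of $(r,Q)$-trees, one for each $\sigma\in\{0,1\}^\ell$, whose leaves are marked accepting or rejecting. We identify $\sigma$ with the root of its tree. We call $\sigma$ a *witness* if the true answers of $g$ lead from $\sigma$ to an accepting leaf. A *patch* of a leaf is a point on its path at which the recorded answer differs from $g$.

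Fix $0<\beta<1$ and $0<\delta\le1$. Put
$$\theta_x=\frac1{4Q|A_x|},\qquad w(v,a)=\prod_{x\in q(v):\,a_x\ne g(x)}\theta_x .$$
Let $Z$ be 1 at accepting leaves and 0 at rejecting leaves. At internal nodes let
$$Z(v)=\Big(\sum_a w(v,a)\,Z(va)\Big)^{\beta}.$$
Note that $Z(v)>0$ exactly when some leaf below $v$ accepts, which does not depend on $g$.

**Definition 5** *The randomized oracle $S^g(V,\beta,\delta)$ performs the following walk. It first chooses among the strings $\sigma$, with weights $Z(\sigma)$, and the symbol $\bot$, with weight $\delta$. If it chooses $\bot$, it returns $\bot$. Otherwise it descends from $\sigma$, moving from $v$ to $va$ with probability proportional to $w(v,a)Z(va)$, and returns $\sigma$ and the leaf it reaches.*

With one round, this is a form of the exponential mechanism of McSherry and Talwar [20]. The nested powers resemble Ruelle's cascades [26]. Their purpose is to make early patches cost more than late ones, since an early patch can steer later queries.

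Let $d(v,a)$ be the number of $x\in q(v)$ with $a_x\ne g(x)$. Let $Q_v$ be the largest number of points queried on a path starting at $v$. Put $\gamma=1+1/(2Q)$, so that $\gamma^Q<2$. Then
$$\sum_a 2^{d(v,a)}w(v,a)=\prod_{x\in q(v)}\big(1+2(|A_x|-1)\theta_x\big)\le\gamma^{|q(v)|}.\tag{1}$$

**Lemma 1** *Suppose $V$ has a witness. Then $S^g$ returns $\bot$ with probability at most $\delta$. Also, the probability that it returns a leaf with more than*
$$J=\beta^{-r}\big(\ell+1+\log(1/\delta)\big)$$
*patches is at most $\delta$. Every leaf it returns is accepting.*

**Proof:** The walk visits only nodes with $Z>0$, which gives the last claim. Along the true path of a witness all weights are 1, so $Z\ge1$ there. Hence $\sum_\sigma Z(\sigma)\ge1$, which gives the first claim.

Define $\tilde Z$ like $Z$, but with weights $2^{d(v,a)}w(v,a)$. By (1) and induction, $\tilde Z(v)\le\gamma^{Q_v}<2$.

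Let $v$ have height $h$ and $Z(v)>0$, and let $N_v$ be the number of patches made by the walk from $v$. We claim that
$$\tilde Z(v)/Z(v)\ge \mathbf E\big[2^{\beta^hN_v}\big].$$
This is clear at a leaf. At an internal node, let $a$ be the first step of the walk. Induction and Jensen's inequality give
$$\frac{\tilde Z(v)}{Z(v)}=\Big(\mathbf E_a\Big[2^{d(v,a)}\frac{\tilde Z(va)}{Z(va)}\Big]\Big)^\beta\ge\Big(\mathbf E\big[2^{\beta^{h-1}N_v}\big]\Big)^\beta\ge\mathbf E\big[2^{\beta^{h}N_v}\big].$$

The walk chooses $\sigma$ with probability at most $Z(\sigma)$. By Markov's inequality, the probability of more than $J$ patches is at most
$$2^{-\beta^rJ}\sum_\sigma\tilde Z(\sigma)\le2^{\ell+1-\beta^rJ}=\delta.\qquad\square$$

The next lemma shows that cheating explains only a few strings.

**Lemma 2** *Fix $(r,Q)$-trees, one for each $\sigma\in\{0,1\}^\ell$, whose leaves are labeled by $L$-bit strings. Let $V_y$ be the test that accepts the leaves labeled $y$. For uniform $y$,*
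$$\Pr[S^g(V_y,\beta,\delta)\ne\bot]\le\delta^{-1}\,2^{\ell+1-\beta^rL}.$$

**Proof:** Regard $Z(v)$ as a vector indexed by $y$, and use the usual unnormalized $p$-norms. We claim that $\|Z(v)\|_{\beta^{-h}}\le\gamma^{Q_v}$ when $v$ has height $h$. At a leaf, the vector has a single nonzero entry, equal to 1. At an internal node, the triangle inequality, induction and (1) give
$$\|Z(v)\|_{\beta^{-h}}=\Big\|\sum_aw(v,a)Z(va)\Big\|_{\beta^{-(h-1)}}^{\beta}\le\big(\gamma^{Q_v}\big)^\beta\le\gamma^{Q_v}.$$

So $W=\sum_\sigma Z(\sigma)$ satisfies $\|W\|_p\le2^{\ell+1}$ for $p=\beta^{-r}$. By Hölder's inequality, the average of $W(y)$ is at most $2^{\ell+1-L/p}$. On $V_y$ the walk avoids $\bot$ with probability at most $W(y)/\delta$. □

### 3.2 One-Wayness in the Presence of the Search Oracle

The oracle $S^g$ may depend on every value of $g$. Nevertheless the total influence of all the points is small.

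We use a standard fact, which follows by coupling step by step. The distance between two sequential processes is at most the expected sum, along a run of the first process, of the distances between their next-step distributions.

**Lemma 3** *Let $g$ be any oracle, let $X$ be a finite set of points with a common answer set $A$, and let $y\in A$. Then*
$$\sum_{x\in X}\mathrm{TV}\Big(S^g(V,\beta,\delta),\;S^{g[x\mapsto y]}(V,\beta,\delta)\Big)\le8Q^3|A|^\beta .$$

**Proof:** Fix $x$, and let primes refer to $g[x\mapsto y]$. Consider only nodes with $Z>0$. Let $p(v)$ be the probability that the unprimed walk from $v$ queries $x$, at $v$ or later. Put $t(v)=Z'(v)/Z(v)$ and $K=\theta_x^{-\beta}\ge1$. We show by induction that
$$|t(v)-1|\le K\,p(v).\tag{2}$$

At a leaf, $t=1$. If $x\in q(v)$, then $p(v)=1$. No descendant of $v$ queries $x$, so $Z'=Z$ at the children. Each weight grows by a factor of at most $1/\theta_x$, so $0<t(v)\le K$, and (2) holds.

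If $x\notin q(v)$, the weights at $v$ are unchanged, and $t(v)=(\mathbf E_a\,t(va))^\beta$. Since $|u^\beta-1|\le|u-1|$ for $u\ge0$,
$$|t(v)-1|\le\mathbf E_a|t(va)-1|\le K\,\mathbf E_a\,p(va)=K\,p(v).$$
This proves (2).

Next we compare the next-step distributions $\mu,\mu'$ at $v$. If $x\in q(v)$, their distance is at most $1\le Kp(v)$. Otherwise $\mu'(a)=\mu(a)t(va)/\bar t$, where $\bar t=\mathbf E_a\,t(va)$. Comparing both distributions with the measure $\mu(a)t(va)$ gives
$$2\,\mathrm{TV}(\mu,\mu')\le\mathbf E_a|t(va)-1|+|\bar t-1|\le2Kp(v).$$
The same calculation applies to the initial choice, with $t(\bot)=1$ and $p(\bot)=0$.

Let $p_x$ be the probability that the whole unprimed walk queries $x$. The walk has at most $r+1$ steps, and at each step the expectation of $p(v)$ is at most $p_x$. The two walks are therefore within distance $(r+1)Kp_x$.

Finally, $\sum_xp_x\le Q$, $K\le4Q|A|^\beta$ and $r+1\le2Q$. □

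We call an algorithm *$(T,Q,\beta)$-bounded on $X$* if the following holds whatever answers it receives. It makes at most $T$ calls to $g$ and $S^g$, and every test it submits that queries a point of $X$ has query bound at most $Q$ and exponent at most $\beta$. Its running time is unlimited, and each call to $S^g$ uses fresh coins. We write $R^g$ for the output of such an algorithm $R$.

**Corollary 4** *With $g,X,A,y$ as in Lemma 3, if $R$ is $(T,Q,\beta)$-bounded on $X$, then*
$$\sum_{x\in X}\mathrm{TV}\big(R^g,R^{g[x\mapsto y]}\big)\le8TQ^3|A|^\beta.$$

**Proof:** Follow the run with $g$, which does not depend on $x$. Summed over $x$, a direct query contributes at most 1, and a call to $S^g$ contributes at most $8Q^3|A|^\beta$. □

This is analogous to the hybrid bound for quantum search [3]. We pass from it to inversion by a symmetry argument due to Nayak [23].

**Lemma 5** *Let $g$ be a uniformly random permutation on a copy $X$ of $\{0,1\}^n$, and let it be fixed elsewhere. If $R$ is $(T,Q,\beta)$-bounded on $X$, then it inverts this permutation on a random point with probability at most $34\,TQ^3\,2^{-(1-\beta)n}$.*

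**Proof:** Let $N=2^n$. Choose distinct $x_0,x_1\in X$ uniformly, and put $y=g(x_0)$ and $h=g[x_1\mapsto y]$. By Corollary 4, the expected distance between $R^g(y)$ and $R^h(y)$ is at most $\Delta=8TQ^3N^\beta/(N-1)$.

Exchange $x_0$ with $x_1$, and exchange the values of $g$ at these two points. This preserves the distribution of $(g,x_0,x_1)$ and leaves $h$ and $y$ unchanged. So $R^h(y)$ is as likely to equal $x_1$ as $x_0$. Hence
$$\Pr[R^g(y)=x_0]\le\Pr[R^h(y)=x_1]+\Delta\le\Pr[R^g(y)=x_1]+2\Delta\le\frac1{N-1}+2\Delta .$$
The bound follows since $N-1\ge N/2$. □

It remains to turn a randomized adversary into a fixed oracle. Let $B$ be a procedure that calls $g$ and $S^g$. Its *table* $O$ assigns an independent sample of $B(u)$ to each pair of strings $(u,\nu)$ with $|\nu|=|u|$. The string $\nu$ plays the role of the coins.

When $g$ is a permutation family, we call $B$ *admissible* if two conditions hold whatever answers it receives.

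1. Its number of calls, and the query bounds of its tests, are polynomial in $|u|$.
2. For each polynomial $T$ there is a function $s(n)=\omega(\log n)$ with the following property. On inputs of length at most $T(n)$, every test that queries an $n$-bit string is submitted with $(1-\beta)n\ge s(n)$.

**Lemma 6** *(a) Fix $g$ and sets $\Gamma_u$. With probability 1 over $O$, all but finitely many $u$ satisfy*
$$\big|\Pr_\nu[O(u,\nu)\in\Gamma_u]-\Pr[B(u)\in\Gamma_u]\big|\le1/|u|.$$
*(b) If $B$ is admissible and $f$ is uniformly random, then with probability 1, $f$ is one-way against algorithms with access to $f$ and $O$.*

**Proof:** (a) By Hoeffding's inequality, a given $u$ of length $k$ fails with probability at most $2\exp(-2^{k+1}/k^2)$. The sum over all $u$ converges, so the Borel–Cantelli lemma applies.

(b) Fix a polynomial time inverter. We can simulate $O$ by running $B$ on each new query and remembering the result. By admissibility and Lemma 5, the inverter's success probability has negligible expectation over $f$ and $O$. By Markov's inequality and Borel–Cantelli, it is almost surely negligible. There are only countably many inverters. □

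### 3.3 A Learning Algorithm for Classes with Few Rounds

**Theorem 7** *Let a class $E$ be evaluated in $r(n)$ rounds, where $r(n)=o(n)$ along an infinite set $I$. Then there are $f$ and $O$ relative to which $f$ is one-way and $E^f$ is learnable on $I$. The same holds for a mixed-length class with $r(n)=n^{o(1)}$ along $I$.*

*Hence a black-box secure construction of a class that is hard to learn, under either Definition 1 or Definition 2, needs $\Omega(n)$ rounds. If it is mixed-length, it needs $n^{\Omega(1)}$ rounds.*

**Proof:** Informally, we ask the oracle for a representation that fits the sample, and we use that representation together with its patches as the hypothesis. The number of patches grows only logarithmically with the sample size, so Occam's razor [7] applies.

More formally, let $q(n)\ge r(n)$ be a polynomial bound on the number and length of the queries of $E$. The procedure $B$ receives $1^n$ and pairs $(z_1,b_1),\dots,(z_m,b_m)$. It does nothing unless $n\in I$ and $n\ge 2$.

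For $0\le k\le m$, let $V_k$ be the test that runs $E(\sigma,z_1),\dots,E(\sigma,z_m)$ in parallel and accepts if at most $k$ outputs differ from their labels. It consists of $(r,mq)$-trees. Put
$$\beta=n^{-1/r},\qquad \delta=1/m,\qquad J=n(\ell+1+\log m).$$

The procedure calls $S^f(V_k,\beta,\delta)$ for every $k$, and queries $f$ to find the patches of each returned leaf. It takes the least $k$ for which a leaf with at most $J$ patches was returned. It outputs the corresponding $\sigma$, the patches, and the answers recorded at them. If there is no such $k$, it outputs a default.

This output describes the hypothesis $h(z)=E^{f'}(\sigma,z)$, where $f'$ is $f$ with the patches applied. The answers on the returned path are exactly those of $f'$, so $h$ makes at most $k$ errors on the sample.

*Accuracy.* Let $k^*$ be the least number of sample errors made by any function in the class. Then $V_{k^*}$ has a witness. By Lemma 1, with probability at least $1-2/m$, the hypothesis has at most $J$ patches and at most $k^*$ errors. By Lemma 6(a), for large $n$ the table achieves this with probability at least $1-3/m$ on every sample.

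Hypotheses with at most $J$ patches include the whole class, and each can be written in $b=O(\ell+Jq)\le\mathrm{poly}(n)\log m$ bits. Except with probability $2^{b+1}e^{-\epsilon^2m/2}$, all of them have sample error within $\epsilon/2$ of their true error. Thus $m\ge\mathrm{poly}(n,1/\epsilon)$ suffices for Definition 1.

*Admissibility.* We use the inequality
$$1-e^{-u}\ge\tfrac12\min(1,u)\qquad(u\ge0).\tag{3}$$
If $E$ calls only $f_n$, then $n$-bit strings are queried only at parameter $n\in I$. There
$$(1-\beta)n\ge\tfrac12\min\big(n,\;(n/r)\ln n\big)=\omega(\log n).$$

In the mixed-length case, an input of length at most $T(n)$ has some parameter $\kappa\le T(n)$ in $I$. Then $r(\kappa)\le n^{o(1)}$, and (3) gives $(1-\beta)n\ge n/(3r(\kappa))\ge n^{1-o(1)}$.

In both cases Lemma 6(b) completes the proof. □

Hypotheses outside the class are unavoidable here. For the one-round class $z\mapsto\langle f(\sigma),z\rangle \bmod 2$, finding an accurate $\sigma$ under the uniform distribution amounts to inverting $f$.

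**Corollary 8** *The following need $\Omega(n)$ rounds in any black-box secure construction from a one-way permutation:*

1. *evaluating a weak pseudorandom function with one output bit on a domain of superpolynomial size;*
2. *decrypting in a stateless private-key cryptosystem secure against chosen message attack, however many rounds encryption takes.*

**Proof:** A learner predicts the function at a fresh random point, which is impossible for a random function. For the cryptosystem, apply the learner to the class of decryption functions, using encryptions of random bits as examples. □

### 3.4 A Bound on the Expansion of Bit Generators

**Definition 6** *A* generator *is a polynomial time oracle algorithm taking $\ell(n)$ bits to $L(n)$ bits. It is* secure *if no polynomial time algorithm distinguishes its output on a uniform seed from a uniform string with non-negligible advantage.*

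**Theorem 9** *Every black-box secure generator with $r(n)\ge1$ rounds satisfies*
$$L\le(\ell+5)\,n^{O(r/n)}.$$
*A black-box secure mixed-length generator with $L\ge(1+c)(\ell+5)$, for a constant $c>0$, has $r=n^{\Omega(1)}$.*

**Proof:** Put $\rho=L/(\ell+5)$. If the first claim fails, there is an infinite set $I$ along which $\rho>1$ and $(n/r)\ln\rho=\omega(\log n)$. If the second fails, there is an infinite set $I$ along which $r=n^{o(1)}$. In either case let $\beta=\rho^{-1/r}$ on $I$, so that $\beta^rL=\ell+5$.

On input $(1^n,y)$ with $n\in I$, the procedure $B$ forms the test $V_y$ that runs the generator and compares the output with $y$. It accepts if $S^f(V_y,\beta,1/4)\ne\bot$.

By Lemma 1, it accepts each output of the generator with probability at least $3/4$. By Lemma 2, it accepts a uniform string with probability at most $4\cdot2^{-4}=1/4$. By Lemma 6(a), its table has advantage at least $1/2-o(1)$ on $I$.

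By (3), $1-\beta\ge\frac12\min(1,(\ln\rho)/r)$. So $B$ is admissible in both cases, exactly as in Theorem 7. By Lemma 6(b), $f$ remains one-way, contradicting black-box security. □

The argument is also quantitative. For a one-round generator with $\rho=2$ we have $\beta=1/2$. Lemma 5 then shows that any reduction needs $2^{n/2}/\mathrm{poly}(n)$ calls to invert with constant probability.

### 3.5 Matching Constructions via Goldreich–Levin

The upper bounds combine known tools, all with black-box proofs.

Goldreich and Levin [13] show that $(H,f(x),Hx)$ is pseudorandom when $f$ is a one-way permutation, $x$ is uniform, and $H$ is a random binary Toeplitz matrix with $n$ columns and $O(\log n)$ rows. By the usual hybrid argument, this step may be repeated polynomially often with the same public $H$ [6, 30]. A tree of length-doubling generators computes a pseudorandom function [12]. Taking an exclusive-or over many domain sizes is an idea we borrow from Berman and Haitner [4].

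**Theorem 10** *The following black-box secure constructions exist.*

1. *For each constant $C$, and efficiently computable $r=O(n)$ and $3n\le\ell\le\mathrm{poly}(n)$, an $r$-round generator with $L\ge\ell\,n^{Cr/n}$ for large $n$.*
2. *For each constant $c>0$, a class evaluated in at most $cn$ rounds for large $n$ that is not weakly predictable on average under uniform $P$ and $D$.*

**Proof:** (1) Let $H$ have $b=\lceil12C\ln n\rceil$ rows. Reserve $2n$ seed bits to describe $H$, and call the rest the state. In each round, cut as many $n$-bit blocks as possible from the state and replace each block $x$ by $(f(x),Hx)$. At the end, output the reserved bits and the state.

The length stays polynomial, so the output is pseudorandom. The state grows by a factor of at least $t=(1+b/(2n))^r$. Hence
$$L/\ell\ge1+(t-1)/3\ge t^{1/3}\ge e^{rb/(12n)}\ge n^{Cr/n}.$$

(2) Let $k=\lceil2/c\rceil$. For $1\le i\le\log^2n$, let $H_i$ have $ki$ rows. Iterating $f$ for $\lceil n/(ki)\rceil$ rounds, and applying $H_i$ at each step, gives a length-doubling map $G_i$.

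Let $F_i(z)$ be the first bit of the leaf selected by $z_1\cdots z_i$ in the tree of [12] built from $G_i$, with an independent key for each $i$. The target function is $\bigoplus_iF_i$. The $F_i$ are evaluated in parallel, each in at most $n/k+i\le cn$ rounds.

Suppose a predictor has sample size $m$ and advantage $1/p$. Take $i=\lceil\log(2mp)\rceil=O(\log n)$. For this $i$, the function $F_i$ is indistinguishable from a random function of $i$ bits, and a distinguisher can simulate the other $F_j$.

The last example shares its first $i$ bits with an earlier one with probability at most $1/(2p)$. So the advantage is at most $1/(2p)$ plus a negligible term, a contradiction. □

## 4 A Bound for Constructions Based on Public-Key Encryption

Theorem 7 cannot extend to public-key encryption. The decryption functions form a one-round class that is hard to learn from ciphertexts [18]. In that learning problem, however, the distribution of examples depends on the target, while in Definition 2 it does not. We now show that this difference matters.

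For us, a *cryptosystem* with parameter $n$ consists of three oracles:

- a permutation $\mathrm{Gen}$ of $\{0,1\}^n$, taking a secret key $sk$ to a public key $pk$;
- a map $\mathrm{Enc}(pk,x)\in\{0,1\}^{2n}$, where the first bit $x_1$ of $x\in\{0,1\}^n$ is the message and the other bits are coins;
- a map $\mathrm{Dec}$ satisfying $\mathrm{Dec}(sk,\mathrm{Enc}(\mathrm{Gen}(sk),x))=x_1$.

It is *secure* if no polynomial time algorithm with these oracles guesses $x_1$ from $pk$ and $\mathrm{Enc}(pk,x)$ with non-negligible advantage, for uniform $sk$ and $x$.

Constructions may call all three oracles at parameter $n$. Black-box security is as in Definition 4, with security of the cryptosystem as the hypothesis. In this section adversaries are uniform.

**Theorem 11** *Every black-box secure generator making $r\ge1$ rounds of calls to a cryptosystem satisfies $L\le(\ell+5)\,n^{O(r/n)}$.*

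**Proof:** The idea is to give ciphertexts only a little redundancy. There is enough to make decryption useless to the generator, but not enough to spoil Corollary 4.

Suppose a generator $G$ violates the bound. Take $I$ and $\beta$ as in Theorem 9, and set $\beta=1/2$ outside $I$. Let $s=\lfloor(1-\beta)n/2\rfloor$, which is $\omega(\log n)$. Fix a set $A$ of $2^{n+s}$ strings of length $2n$. Then
$$|A|^\beta/2^n\le2^{\,s-(1-\beta)n}\le2^{-s}.\tag{4}$$

Let $\mathrm{Gen}$ be a random permutation, and let the maps $\mathrm{Enc}(pk,\cdot)$ be independent random injections into $A$. Let $\mathrm{Dec}(sk,y)$ be $x_1$ if $y=\mathrm{Enc}(\mathrm{Gen}(sk),x)$ for some $x$, and $\bot$ otherwise.

The search oracle is built over $g=(\mathrm{Gen},\mathrm{Enc})$ alone, with answer sets $\{0,1\}^n$ and $A$.

*Breaking the generator.* Define $\tilde G$ by replacing each call $\mathrm{Dec}(sk,y)$ of $G$ with a call $\mathrm{Gen}(sk)$. After that round, $\tilde G$ supplies the answer $x_1$ if it has seen $\mathrm{Enc}(\mathrm{Gen}(sk),x)=y$, and $\bot$ otherwise. It has $r$ rounds and calls only $g$.

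A simulated answer is wrong only if $y$ is the image of a point not yet queried. Suppose $j$ values of the relevant injection have been seen. Given the view of $\tilde G$, this has probability at most $(2^n-j)/(2^{n+s}-j)\le2^{-s}$.

So the fraction of seeds on which $G$ and $\tilde G$ differ has negligible expectation, and it is almost surely negligible. Let $O$ be the table of the distinguisher of Theorem 9 for $\tilde G$. Almost surely, $O$ distinguishes the output of $G$ with advantage at least $1/2-o(1)$ on $I$.

*Security of the cryptosystem.* Fix a polynomial time adversary with access to the cryptosystem and $O$. It receives $pk^*=\mathrm{Gen}(sk^*)$ and $y^*=\mathrm{Enc}(pk^*,x^*)$. We simulate $O$ by calls to $S^g$ as before, and we fix all oracles at parameters other than $n$.

First, the adversary calls $\mathrm{Dec}(sk^*,\cdot)$ with negligible probability. To see this, fix all the injections. An inverter for $\mathrm{Gen}$, given $pk^*$, can form $y^*$, run the adversary, and answer each decryption call with one call to $\mathrm{Gen}$. It finds $sk^*$ whenever the adversary uses it, so Lemma 5 applies.

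We may therefore answer $\mathrm{Dec}(sk^*,\cdot)$ with $\bot$. Now fix $\mathrm{Gen}$, $sk^*$, and every injection except $e=\mathrm{Enc}(pk^*,\cdot)$. Decryption no longer depends on $e$.

Sample the rest of the experiment as follows. Choose a random injection $e_0$, a uniform $y^*\in A$ outside its range, and an independent uniform $x^*$. Put $e=e_0[x^*\mapsto y^*]$. Then $e$ is a uniform injection independent of $x^*$, as required.

The run with $e_0$ in place of $e$ is independent of $x^*$, so it guesses $x_1^*$ with probability $1/2$. By Corollary 4 and (4), its distance from the real run, averaged over $x^*$, is at most $\mathrm{poly}(n)\,2^{-s}$.

Thus for every adversary, the quantity $\alpha=2\Pr[\text{correct}]-1$ has negligible expectation over the oracles. To control $|\alpha|$, we use a device of Brakerski and Goldreich [8]. Run the adversary first on a challenge of our own making, and reverse its answer on the real challenge if it was wrong. The new adversary has advantage $\alpha^2$.

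So $\mathbf E[\alpha^2]$ is negligible, and $|\alpha|$ is almost surely negligible. There are countably many adversaries, so almost surely the cryptosystem is secure relative to $O$ while $G$ is not. □

**Corollary 12** *Let $P$, $D$ and $E$ each make at most $r$ rounds of calls to a cryptosystem. If they form a black-box secure construction of a class that is not weakly predictable on average, then $r=\Omega(n)$.*

**Proof:** We use the synthesizer generator of Naor and Reingold [22]. Sample $\sigma_1,\dots,\sigma_M$ from $P$ and $z_1,\dots,z_M$ from $D$, and output the matrix of labels $E(\sigma_i,z_j)$. This takes at most $2r$ rounds.

A distinguisher for the matrix gives a predictor for a random entry $(i,j)$ from the entries before it in row order [30]. This in turn gives a weak prediction algorithm. It lets the unknown target be $\sigma_i$, uses its labeled examples as $z_1,\dots,z_{j-1}$ and its test example as $z_j$, and samples everything else itself. So the generator is black-box secure.

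If $P$ and $D$ together use $k$ coins, take $M=n(k+5)$. Then $L/(\ell+5)=M^2/(Mk+5)\ge n$, and Theorem 11 gives $r=\Omega(n)$. □

For parallel black-box constructions, then, there are three distinct levels. One-way permutations do not give hardness in Valiant's model. Hardness in Valiant's model does not give the average-case hardness of [5], even when the key and its examples can be sampled in a constant number of rounds. That last assumption gives generators of every polynomial expansion.

## References

[1] B. Alon, I. Dinur, and M. Venkitasubramaniam. Lower bounds on black-box constructions of pseudorandom functions. arXiv:2608.14501, 2026.

[2] A. Beimel, T. Malkin, and N. Mazor. Structural lower bounds on black-box constructions of pseudorandom functions. In *CRYPTO*, 2024.

[3] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.

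[4] I. Berman and I. Haitner. From non-adaptive to adaptive pseudorandom functions. In *TCC*, 2012.

[5] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[6] M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM Journal on Computing*, 13(4), 1984.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

[8] Z. Brakerski and O. Goldreich. From absolute distinguishability to positive distinguishability. In *Studies in Complexity and Cryptography*, Springer, 2011.

[9] J. Bronson, A. Juma, and P. Papakonstantinou. Limits on the stretch of non-adaptive constructions of pseudo-random generators. In *TCC*, 2011.

[10] Y. Ding, A. Jain, and I. Komargodski. Pseudorandom functions in NC¹ from LWE/LPN/CDH (or: how to build low-depth PRFs, generically). arXiv:2608.25213, 2026.

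[11] R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*, 2000.

[12] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

[13] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[14] I. Haitner, O. Reingold, and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. In *STOC*, 2010.

[15] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[16] C.-Y. Hsiao and L. Reyzin. Finding collisions on a public road, or do secure hash functions need secret coins? In *CRYPTO*, 2004.

[17] R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*, 1990.

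[18] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

[19] C.-J. Lu. On the complexity of parallel hardness amplification for one-way functions. In *TCC*, 2006.

[20] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[21] E. Miles and E. Viola. On the complexity of non-adaptively increasing the stretch of pseudorandom generators. In *TCC*, 2011.

[22] M. Naor and O. Reingold. Synthesizers and their application to the parallel construction of pseudo-random functions. *Journal of Computer and System Sciences*, 58(2), 1999.

[23] A. Nayak. Inverting a permutation is as hard as unordered search. *Theory of Computing*, 7, 2011.

[24] A. Nayebi, S. Aaronson, A. Belovs, and L. Trevisan. Quantum lower bound for inverting a permutation with advice. *Quantum Information and Computation*, 15, 2015.

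[25] O. Reingold, L. Trevisan, and S. Vadhan. Notions of reducibility between cryptographic primitives. In *TCC*, 2004.

[26] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108, 1987.

[27] D. Unruh. Random oracles and auxiliary input. In *CRYPTO*, 2007.

[28] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

[29] E. Viola. On constructing parallel pseudorandom generators from one-way functions. In *CCC*, 2005.

[30] A. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.

## 5 Technical Appendix

Definition 4 concerns uniform algorithms. A non-uniform reduction may also receive advice that depends on both the permutation and the adversary. We show that Theorems 7 and 9 exclude such reductions as well. The first step of the proof is a form of Unruh's presampling [27]. The second adapts an idea of Nayebi, Aaronson, Belovs and Trevisan [24].

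**Theorem 13** *In Lemma 6(b), $f$ is almost surely one-way against all polynomial size circuit families with gates for $f$ and $O$.*

**Proof:** Fix a polynomial $T=T(n)$, and fix $f$ outside $\{0,1\}^n$. Among circuits with at most $T$ wires and a $T$-bit description, let $C=C(f,O)$ be the best inverter for $f_n$. Let $\eta$ be its expected success probability. As in Lemma 6, it suffices to show that $\eta$ is negligible.

*Removing the dependence on the table.* Run $C$ on $M$ independent random challenges, and let $\tau_j$ list the wire values in run $j$. Compare this with a second experiment, in which $(f,C)$ has the same distribution but $O$ is redrawn given $f$, independently of $C$.

The relative entropy of the first distribution of $(f,C,\tau_1,\dots,\tau_M)$ from the second is at most the mutual information $I(C;O\mid f)\le T$. By the chain rule and Pinsker's inequality, there is a $j<M$ with the following property. On average over the first experiment, the two conditional distributions of $\tau_{j+1}$ given $(f,C,\tau_1,\dots,\tau_j)$ are within distance $\sqrt{T/M}$.

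In the second experiment, this conditional distribution is that of a run on a fresh challenge. Table entries that appear in $\tau_1,\dots,\tau_j$ are read from there, and all other entries come from fresh runs of $B$.

We thus obtain an algorithm $R$, calling only $f$ and $S^f$, that inverts with probability at least $\eta-\sqrt{T/M}$. It takes the advice $\zeta=(C,\tau_1,\dots,\tau_j)$, which has $k\le MT$ bits, and the challenge is independent of $(f,\zeta)$. By admissibility, $R$ is $(T',Q,\beta)$-bounded on $\{0,1\}^n$, for parameters that make
$$\Delta=8T'Q^3\,2^{-(1-\beta)n}$$
negligible.

*Bounding the value of the advice.* Choose distinct $x_1,\dots,x_K\in\{0,1\}^n$ uniformly, where $K\le2^{n-1}$. Put $y=f(x_1)$, and let $h$ be $f$ with all of $x_2,\dots,x_K$ redirected to $y$.

Corollary 4 holds for every oracle, so we may redirect these points one at a time, at an expected cost of at most $2\Delta$ each. Hence $R^h(y,\zeta)=x_1$ with probability at least $\eta-\sqrt{T/M}-2K\Delta$.

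Now condition on the set $U=\{x_1,\dots,x_K\}$ and on $f$ outside $U$. This determines $Y=f(U)$. The restriction of $f$ to $U$ is a uniform bijection onto $Y$. The challenge $y$ is uniform in $Y$ and independent of $(f,\zeta)$, and $h$ is determined by $y$.

For each $k$-bit advice string and each $y\in Y$, draw one run of $R^h$. This gives $2^k$ functions on $Y$, all independent of the bijection. Each agrees with $f^{-1}$ in at least $t$ places with probability at most
$$\binom Kt\frac{(K-t)!}{K!}=\frac1{t!}\le2^{1-t}.$$
The largest number of agreements therefore has expectation at most $\sum_{t\ge1}\min(1,2^{k+1-t})=k+2$. However the advice is chosen, $R^h$ succeeds with probability at most $(k+2)/K$. Thus
$$\eta\le\sqrt{T/M}+2K\Delta+\frac{MT+2}{K}.$$

For any integer $c\ge1$, take $M=Tn^{2c}$ and $K=(MT+2)n^c$. Then $\eta\le2n^{-c}+\mathrm{poly}(n)\,\Delta$, so $\eta$ is negligible. □
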